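# Sharp sampling bounds for PROGRESS and RANSAC in linear regression with noisy inliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

PROGRESS and RANSAC fit a linear model with $d$ parameters by interpolating random samples of $d$ data points. The customary number of trials ensures that some sample is free of outliers, but when the inliers are noisy such a sample can give an arbitrarily poor fit. This paper bounds the number of samples that give a good fit, for every design in general position. Call an outlier-free sample accurate if its fit enlarges the error at all but $j$ inliers by a factor of at most $K$. For $K=2^d$, at least $\binom{d+j}{d}$ samples are accurate, and no finite $K$ guarantees more. If the inlier errors are independent and symmetric, then $K=2$ suffices in every dimension, with at least $\binom{d+j}{d}/(d+1)$ accurate samples in expectation. For arbitrary errors we obtain a somewhat smaller count with a factor that depends only on the fraction of inliers given up. A bound of the same kind holds for linear families of curves and surfaces under bounded, two-sided random noise.

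*Keywords:* Least median of squares regression; RANSAC; Elemental fits; Levels in arrangements; Analysis of algorithms

## 1. Introduction

Suppose that $n$ observations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, some of them outliers, are to be fit by a parameter vector $\alpha\in\mathbb R^d$, with residuals

$$r_i(\alpha)=y_i-x_i\cdot\alpha .$$

An intercept is included by setting the last coordinate of each $x_i$ to 1. The least median of squares (LMS) estimator [17] minimizes the median absolute residual. It can be computed in roughly $n^d$ time [8]. In practice one draws $d$ points at random, interpolates them, and keeps the best fit found in many such trials. This is the basis of PROGRESS [18] in statistics and of RANSAC [10] in computer vision. If a fraction $w$ of the points are inliers, the usual prescription is about $w^{-d}\ln(1/\delta)$ trials, which yields an outlier-free sample with probability $1-\delta$. (See [19] for the exact finite-sample form.)

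Olson [16] pointed out that this guarantees nothing about the fit, because interpolation can amplify the errors of the inliers without bound. He therefore designed a different algorithm, which approximates LMS within a factor of 2. This leaves open what the sampling method itself achieves, and in how many trials.

Chum et al. [5] found experimentally that the usual number of trials is too small. Hawkins and Olive [13,15] showed that the best of $t$ interpolating fits approaches the true parameter at the rate $t^{-1/d}$, with constants that depend on the distribution of the data. Sampling in proportion to squared volume gives accurate fits for every design [7], but it would have to be applied to the unknown set of inliers. We know of no earlier sharp bound for uniform sampling that is independent of the design.

We give such bounds, assuming only that every $d$ of the $x_i$ are linearly independent. As in the quantile approximations of Mount et al. [14], the fit is required to explain a fraction $w'<w$ of the points. For large $n$, the results are as follows.

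- For arbitrary errors, $(w-w')^{-d}\ln(1/\delta)$ trials suffice to explain these points within $2^d$ times their errors. This number of trials is needed in the worst case, whatever finite factor is allowed (Theorem 1).
- For independent symmetric errors, the factor is 2 in every dimension, at the cost of $O(d)$ times as many trials (Theorem 4). The errors need not be identically distributed or have finite moments. This is our main result.
- For arbitrary errors, a factor depending on $w'/w$, but not on $d$, is attained with a base arbitrarily close to $w-w'$. The factor grows as the base approaches this limit (Theorem 8).

The worst-case cost is thus governed by the fraction of points that may be given up, rather than by the fraction of inliers. With an intercept and a common bound on the errors, the exponent of $w-w'$ in the first result drops to $d-1$. We also extend the analysis to circles, conics and other linear families of surfaces.

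## 2. Accurate samples

Throughout, the $x_i$ are in *general position*: every $d$ of them are linearly independent. Fix a reference fit $\alpha^*$ and $m\ge d$ of the points, numbered $1,\dots,m$. Following [16], these points are *good* and the others are *bad*. The *errors* are $e_i=r_i(\alpha^*)$. For example, $\alpha^*$ may be the true parameter and the good points the inliers. Alternatively, $\alpha^*$ may minimize the $m$th smallest absolute residual, with the good points being the $m$ closest to it. Nothing is assumed about the responses of the bad points.

A *sample* is a set $B$ of $d$ points, and it is good if all of its points are. Its *elemental fit* $\alpha_B$ is the unique fit whose residuals vanish on $B$.

Given $K\ge1$, a fit $\alpha$ *misses* a good point $i$ if $|r_i(\alpha)|>K|e_i|$. It is *$(K,j)$-accurate* if it misses at most $j$ good points. A good sample is $(K,j)$-accurate if its elemental fit is. We always take $0\le j\le m-d$, and write

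$$L=\binom{d+j}{d}\le\binom md .$$

Three normalizations will be useful. First, we may take $\alpha^*=0$, so that $y_i=e_i$. Second, multiplying an observation $(x_i,y_i)$ by a nonzero number changes neither the elemental fits nor the misses. Third, a miss by an elemental fit is a strict inequality between continuous functions of the errors. A sufficiently small perturbation of the errors therefore creates no new accurate sample, and lower bounds need only be proved for generic errors.

## 3. How many samples are accurate?

**Theorem 1.** *For all data in general position, at least $L$ samples are $(2^d,j)$-accurate. For every finite $K$, there are data in general position for which at most $L$ samples are $(K,j)$-accurate.*

**Proof.** These assertions follow from Lemmas 2 and 3, respectively. (The second is trivial when $j=m-d$.) □

**Lemma 2.** *There is an injection from the words with $d$ letters "take" and $j$ letters "skip" into the $(2^d,j)$-accurate samples.*

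**Proof.** We read the word while maintaining a fit $\alpha$, a set $A$ of taken points on which its residuals vanish, and the set $R$ of good points not yet taken or skipped. Initially $\alpha=\alpha^*$ and $A=\emptyset$.

While $|A|<d$, choose by a fixed rule a vector $u\ne0$ orthogonal to all $x_i$ with $i\in A$. Since $|A\cup R|\ge m-j\ge d$, some points $k\in R$ have $x_k\cdot u\ne0$. Among them, *offer* the one that minimizes $|r_k(\alpha)/(x_k\cdot u)|$, breaking ties by index. Remove it from $R$ and read the next letter. On "skip", do nothing more. On "take", add $k$ to $A$ and replace $\alpha$ by

$$\alpha+\frac{r_k(\alpha)}{x_k\cdot u}\,u .$$

The residuals now vanish on the enlarged set $A$. By the choice of $k$, each residual in $R$ at most doubles in magnitude.

At the end $\alpha=\alpha_A$, and with $K=2^d$ only skipped points can be missed. At the first position where two words differ, the same point is offered to both. It enters one sample and is excluded from the other. □

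This is the distinguished-point step of [16], iterated. The same binomial coefficient counts the local minima of level at most $j$ in a linear program [6,11].

**Lemma 3.** *For every $K\ge 1$ and $n\ge m$, there are data in general position with $e_1,\dots,e_m\in\{-1,1\}$ such that the following holds for every choice of these signs and every $j<m-d$. At most $L$ samples, good or not, have $m-j$ or more residuals of magnitude at most $K$.*

**Proof.** Let $\alpha^*=0$ and $x_i=z^i(1,i,\dots,i^{d-1})$, and let $y_i=Z^i$ for $i>m$. For $i\notin B$, Lagrange interpolation gives

$$r_i(\alpha_B)=y_i-\sum_{l\in B}y_l\,z^{i-l}\prod_{k\in B\setminus\{l\}}\frac{i-k}{l-k},$$

and none of the products is zero. Choose $z$ so large that $|r_i(\alpha_B)|>K$ whenever $B\cup\{i\}$ consists of good points and $i>\min B$. Then choose $Z$ so large that $|r_i(\alpha_B)|>K$ whenever $B\cup\{i\}$ contains a bad point.

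A sample containing a bad point now fits only its own $d$ points. A good sample fits at most $d+\min B-1$ points. This reaches $m-j$ only if $B$ lies among the last $d+j$ good points. □

## 4. Symmetric errors

The factor $2^d$ is of little use unless $d$ is small. When the signs of the errors are random, it can be replaced by 2.

**Theorem 4.** *Let $x_1,\dots,x_m$ be fixed and in general position, and let $e_1,\dots,e_m$ be independent and symmetric about zero.*

*(a) The expected number of $(2,j)$-accurate samples is at least $L/(d+1)$.*

*(b) For $j\ge1$, their number is at least $L/(8(d+1))$, except with probability $O(d^2j^{-1}\log(2m/j))$. The hidden constant is absolute.*

The case $d=1$ is contained in Theorem 1, so let $d\ge2$. Condition on the magnitudes $\sigma_i=|e_i|$, and write $e_i=s_i\sigma_i$ with independent fair signs $s_i$. Each good point defines a *slab*

$$\{\alpha:\ |x_i\cdot\alpha|\le\sigma_i\}.$$

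The *level* of $\alpha$ is the number of slabs that it violates. Inside slab $i$ we have $|r_i(\alpha)|\le2|e_i|$, so every fit of level at most $j$ is $(2,j)$-accurate.

A good sample $B$, together with a choice of $d$ signs, determines a *corner*: the solution of $x_i\cdot v=\pm\sigma_i$ for $i\in B$. There are $2^d\binom md$ corners, counted with their samples and signs. Each is the elemental fit of its sample when the $s_i$ agree with its signs, which has probability $2^{-d}$. Part (a) is thus a consequence of the following statement.

**Proposition 5.** *At least $2^dL/(d+1)$ corners have level at most $j$.*

**Proof.** Lemma 7 below gives a probability distribution on these corners in which no corner has probability greater than $(d+1)/(2^dL)$. □

For $j=0$, Bárány and Lovász [3] used Borsuk's theorem to obtain the exact bound $2^d$. For higher levels without central symmetry, the known bound is $(d+1)\binom{d+j}{d}$ in a range of small $j$ [2]. Centrally symmetric configurations in the plane are studied in [1]. We use the alternating signs of Fan [9] to connect level 0 to the level of a random corner, and then ask where the connection crosses each level in between.

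A small perturbation of the $\sigma_i$ lowers the level of no corner. After perturbing and rescaling, we may assume that every $\sigma_i=1$ and that

$$x_i\cdot v\notin\{-1,0,1\}\quad\text{for every corner $v$ and every good point $i$ outside its sample.}\tag{1}$$

Slab $i$ is *tight* at $\alpha$ if $|x_i\cdot\alpha|=1$. By (1), at most $d$ slabs are tight at any point.

Take any ordering of the good points, renumber them accordingly, and take any auxiliary signs $\xi_1,\dots,\xi_m$. For $d\le q\le m$, let $Q_q$ be the intersection of the first $q$ slabs. It is a simple polytope, symmetric about the origin. The *word* of a face of $Q_q$ lists the signs $\xi_i(x_i\cdot\alpha)$ of the slabs $i\le q$ that are tight on the face, in order of $i$. A vertex has a word of length $d$, and the words of its $d$ edges are obtained by deleting one letter. Let $G_q$ be the union of the closed edges of $Q_q$ whose words alternate in sign.

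**Lemma 6.** *Each $G_q$ is a union of disjoint cycles and is symmetric about the origin. Moreover, $G_d$ is a single cycle, and the connected component of $G_d\cup\dots\cup G_m$ that contains it meets $G_m$.*

**Proof.** Consider a word of length $d$. If it alternates, then deleting a letter leaves it alternating only when that letter is the first or the last. If it has exactly one pair of equal neighbors, the deleted letter must be one of that pair. If it has more such pairs, no deletion makes it alternate. So each vertex of $Q_q$ meets zero or two edges of $G_q$. The symmetry is clear.

Let $C$ be the union of the components of $G_d\cup\dots\cup G_m$ that meet $G_d$. Then $C\cap G_q$ is a symmetric union of cycles of $G_q$. Let $\chi_q$ be the number of these cycles $Z$ that satisfy $Z=-Z$.

Let $H$ be a hyperplane through the origin that contains no corner. Every cycle crosses $H$ an even number of times, so two distinct cycles $Z$ and $-Z$ together cross it a multiple of four times. Now let $Z=-Z$, and let $v$ be a vertex of $Z$. Negation has no fixed point on $Z$, so it exchanges the two arcs between $v$ and $-v$. The two arcs therefore cross $H$ the same odd number of times. It follows that

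$$|C\cap G_q\cap H|\equiv2\chi_q\pmod 4. \tag{2}$$

By (1), we may take $H=x_{q+1}^{\perp}$. The sets $G_q$ and $G_{q+1}$ coincide in the interior of slab $q+1$, which contains $H$. Hence $\chi_q\equiv\chi_{q+1}\pmod2$.

The polytope $Q_d$ is a parallelepiped, and $G_d$ has exactly two edges in each of its $d$ directions. Taking $H=x_d^\perp$ in (2) shows that $\chi_d$ is odd. A cycle through two opposite vertices of a parallelepiped has at least $2d$ edges, so $G_d$ is a single cycle and $C$ is connected. Finally, $\chi_m$ is odd, so $C$ meets $G_m$. □

**Lemma 7.** *There is a random corner of level at most $j$ that takes each value with probability at most $(d+1)/(2^dL)$.*

**Proof.** Choose the ordering and the signs $\xi_i$ uniformly and independently. Independently, choose $k\in\{0,\dots,j\}$ with probability $\binom{d+k}{d-1}/W$, where

$$W=\sum_{k=0}^j\binom{d+k}{d-1}\ge\sum_{k=0}^j\binom{d-1+k}{d-1}=L .$$

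Let $v_0$ be the vertex of $Q_d$ with word $+-+\cdots$. It lies on $G_d$ and is uniformly distributed over all corners. If its level is at most $j$, output $v_0$.

Otherwise, the component in Lemma 6 contains a point of level greater than $k$, namely $v_0$, and a point of level 0, on $G_m$. Since it is a connected union of finitely many cycles, one of these cycles, say $Z\subseteq G_q$, contains both a point of level greater than $k$ and a point of level at most $k$.

The points of $Z\cup-Z$ of level greater than $k$ form finitely many maximal open arcs. Negation permutes these arcs. It maps none to itself, since a continuous involution of an open arc has a fixed point. There are therefore at least two arcs, and at least four arc ends.

Consider an arc end at a point $v$. Near $v$, the arc runs along an edge of $G_q$, on which a set $A$ of $d-1$ slabs is tight. The level rises on leaving $v$, so another slab $c$ is tight at $v$ and violated on the arc. No further slab is tight at $v$. Thus $v$ is a corner of level exactly $k$, with sample $A\cup\{c\}$. Because the arc lies in $G_q\subseteq Q_q$, two conditions hold:

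(i) all of $A$ precedes, in the ordering, both $c$ and the $k$ slabs violated by $v$;

(ii) the signs $\xi_i(x_i\cdot v)$, $i\in A$, alternate.

The pair $(v,c)$ determines the line and the direction in which the arc leaves $v$, so different ends give different pairs. Choose one of the ends uniformly and output its corner.

Now fix a corner $v$ of level $k\le j$ and a member $c$ of its sample. Condition (i) has probability $1/\binom{d+k}{d-1}$. Given the ordering, condition (ii) has probability $2^{2-d}$. If $(v,c)$ is one of the ends, it is selected with probability at most $1/4$. Summing over the $d$ choices of $c$, the probability that $v$ is output is at most

$$\frac1{2^d\binom md}+\frac{\binom{d+k}{d-1}}{W}\cdot d\cdot\frac{2^{2-d}}{\binom{d+k}{d-1}}\cdot\frac14\ \le\ \frac{d+1}{2^dL}.\qquad\square$$

**Proof of Theorem 4(b).** We use the $\varepsilon$-net theorem [4,12]. For a finite set in $\mathbb R^d$, a random subset of size $O(d\varepsilon^{-1}\log(2/\varepsilon))$ meets, with probability at least $1/2$, every halfspace that contains more than an $\varepsilon$ fraction of the set. Let $q_0\ge d$ be this size for the set of (rescaled) $x_i$ and $\varepsilon=j/(4m)$. We show that the failure probability is at most $32dq_0/m$, and may therefore assume that $dq_0\le m$.

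In the experiment of Lemma 7, let $R$ consist of the first $q_0$ points. Let $\mathcal E$ be the event that $R$ is such a net and that $k\ge\lfloor j/2\rfloor$. The probabilities of the values of $k$ are nondecreasing, so $\Pr[\mathcal E]\ge1/4$.

On $\mathcal E$, all but at most one point of the output sample lie in $R$. This is clear if the output is $v_0$. Otherwise some $\alpha\in Q_q$ violates $k+1>j/2$ slabs. One of the halfspaces $\{x:\pm x\cdot\alpha>1\}$ then contains more than $j/4$ of the $x_i$, and none of the first $q$. So $q<q_0$ and $A\subseteq R$.

Let $\mu$ be the distribution of the output given $\mathcal E$. Then $\mu(v)\le4(d+1)/(2^dL)$ for every $v$. For a corner $v$ with sample $B$, let $X_v=2^{d-1}$ if the error signs on $B$ are those of $v$ or those of $-v$, and let $X_v=0$ otherwise. Put $Y=\sum_v\mu(v)X_v$, so that $\mathrm EY=1$. Only accurate samples contribute to $Y$. Each does so through at most two corners, and so contributes at most $4(d+1)/L$. It remains to bound $\Pr[Y<1/2]$.

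If $v$ and $v'$ have samples $B$ and $B'$, then

$$\mathrm E[X_vX_{v'}]\le2^{\max(|B\cap B'|-1,\,0)}.$$

When $v'$ is the output on $\mathcal E$, the exponent is at most $|B\cap R|$. Without the conditioning, $R$ is a uniformly random set of size $q_0$, and

$$\mathrm E\,2^{|B\cap R|}=\sum_{T\subseteq B}\Pr[T\subseteq R]\le(1+q_0/m)^d .$$

Conditioning on $\mathcal E$ multiplies the mean of the nonnegative variable $2^{|B\cap R|}-1$ by at most 4. Therefore

$$\operatorname{Var}Y\le4\big((1+q_0/m)^d-1\big)\le8dq_0/m,$$

and Chebyshev's inequality completes the proof. □

Lemma 3 holds for all signs, so the count in part (a) is optimal to within the factor $d+1$. The factor 2 cannot be lowered even for $d=1$: if $x_i=1$ and $e_i=\pm1$, then every elemental fit has a residual of magnitude 2 at about half of the points.

## 5. Arbitrary errors in high dimensions

A factor independent of $d$ is also possible without any assumption on the errors.

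**Theorem 8.** *Let the data be in general position, let $\eta=j/m>0$ and $K>1/\eta$, and put*

$$\gamma=\eta-\frac{1+\ln(\eta K)}{K}.$$

*Then $\gamma>0$, and at least a fraction $\gamma^d/(2d+1)$ of the good samples are $(K,j)$-accurate.*

That $\gamma>0$ is the inequality $\ln x<x-1$ at $x=\eta K>1$. For the rest, we again connect a random sample to an accurate one, now by least absolute deviations fits to a growing set of points. By Section 2, we may assume that every $|e_i|=1$ and that no fit passes through $d+1$ good points.

From the elemental fit of an accurate sample $B$ there are $2d$ *rays* on which $d-1$ of the residuals in $B$ remain zero. The inaccurate fits on a ray form an open set. If this set is not empty, then the set of missed points is constant, and has more than $j$ members, on a short open interval at its beginning. At most one of these members is in $B$. Fix $j$ of them outside $B$, and call this set $J$ the *witness* of the ray.

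An ordering of the good points *admits* the ray if some initial segment $S\supseteq B$ satisfies $|S\cap J|\le|S|/K$.

**Lemma 9.** *For every ordering, either the first $d$ points form an accurate sample, or some ray of an accurate sample is admitted.*

**Proof.** Renumber the points in the given order. For $d\le q<m$ and $0\le\tau\le1$, let $O_{q,\tau}$ be the set of minimizers of

$$\sum_{i\le q}|r_i(\alpha)|+\tau\,|r_{q+1}(\alpha)| .$$

This set is compact and convex, and the minimum is at most $q+\tau$, the value at $\alpha^*$. The objective is affine on each face of the arrangement of the hyperplanes $r_i=0$, $i\le q+1$. So $O_{q,\tau}$ is a union of bounded closed faces, and its vertices and edges form a connected graph. Let $\Gamma$ be the union of these graphs.

For fixed $q$, each vertex is optimal for a closed set of values of $\tau$, and these finitely many sets cover $[0,1]$. Since $[0,1]$ is connected, all the vertices that are optimal for some $\tau$ lie in one component of $\Gamma$. As $O_{q,1}=O_{q+1,0}$, the whole graph $\Gamma$ is connected.

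This graph contains the elemental fit of the first $d$ points. It also contains a vertex of $O_{m-1,1}$, which misses at most $m/K<j$ points. If the former is not accurate, then some edge joins an accurate vertex $\alpha_B$ to an inaccurate vertex. This edge lies in some $O_{q,\tau}$, with $B\subseteq\{1,\dots,q+1\}$. It follows a ray of $B$, and so it contains a fit $\alpha$ that misses all of the witness $J$ of that ray.

If $q+1\notin J$, take $S=\{1,\dots,q+1\}$. Then $K|S\cap J|\le\sum_{i\le q}|r_i(\alpha)|\le q+1$.

If $q+1\in J$, then $q+1\notin B$ and $|r_{q+1}(\alpha)|>1$. Hence $\sum_{i\le q}|r_i(\alpha)|\le q$, and we may take $S=\{1,\dots,q\}$. □

**Lemma 10.** *A uniformly random ordering admits a given ray with probability at most $\gamma^{-d}/\binom md$.*

**Proof.** The number of points outside $B$ that precede the last point of $B$ equals $u$ with probability $\binom{u+d-1}{d-1}/\binom md$. It is independent of the relative order of the $m-d$ points outside $B$. Let $N_s$ be the number of members of $J$ among the first $s$ of these points. Admission requires $N_s\le(s+d)/K$ for some $s\ge u$. For $u\ge1$, this implies

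$$uN_s/s\le(u+d)/K .$$

As $s$ decreases from $m-d$ to $u$, the averages $N_s/s$ form a martingale (cf. [20]). Put $\theta=1/(\eta K)<1$. By Doob's maximal inequality for the submartingale $\theta^{uN_s/s}$, the probability of admission, given $u$, is at most

$$\theta^{-(u+d)/K}\,\mathrm E\,\theta^{N_u}\le\theta^{-(u+d)/K}(1-\eta+\eta\theta)^u .$$

Here we used Maclaurin's inequality and $j/(m-d)\ge\eta$. The bound is trivial for $u=0$.

Let $\lambda=\theta^{-1/K}(1-\eta+\eta\theta)$. Then

$$\theta^{1/K}(1-\lambda)=e^{-\ln(\eta K)/K}-1+\eta-1/K\ge\gamma>0,$$

so $\lambda<1$. Summing over $u$ with the identity $\sum_{u\ge0}\binom{u+d-1}{d-1}\lambda^u=(1-\lambda)^{-d}$ gives the result. □

**Proof of Theorem 8.** Let $F$ be the fraction of good samples that are accurate. They have $2dF\binom md$ rays in all. Lemmas 9 and 10 give

$$1\le F+2dF\gamma^{-d}\le(2d+1)F\gamma^{-d}.\qquad\square$$

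With $K=C/\eta$, we have $\gamma=\eta\,(1-(1+\ln C)/C)$. As $C$ grows, this approaches the optimal base $\eta$ of Theorem 1.

The threshold $1/\eta$ is essentially the best that holds in all dimensions. Let $u_0,\dots,u_d$ span $\mathbb R^d$ and sum to zero. Place a cluster of $m/(d+1)$ vectors $x_i$ within distance $\zeta^2$ of each $u_k$, let $e_i=1-\zeta i$, and let $\zeta\to0$. A sample with two points in one cluster has $\|\alpha_B\|\ge1/(2\zeta)$, so its residuals are unbounded on some whole cluster. Every other sample omits one cluster, where its residuals tend to $d+1$. Thus, for $\eta<1/(d+1)$ and $K<d+1$, there may be no accurate sample at all. This also shows that the factor 2 of Theorem 4 fails for arbitrary signs.

## 6. How many trials are needed?

A trial draws a sample uniformly from all $n$ points. Since

$$L\Big/\binom nd\ge\Big(\frac{j+1}{n}\Big)^d,\tag{3}$$

Theorems 1, 4 and 8 give the following.

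**Corollary 11.** *For data in general position and $j\ge1$, one of $t$ independent trials is $(K,j)$-accurate with probability at least $1-\delta$ in each of these cases:*

*(a) $K=2^d$ and $t\ge(n/j)^d\ln(1/\delta)$;*

*(b) $K>m/j$ and $t\ge(2d+1)\gamma^{-d}\binom nd\binom md^{-1}\ln(1/\delta)$.*

*For independent symmetric errors, $K=2$ and $t\ge8(d+1)(n/j)^d\ln(1/\delta)$, the probability is at least $1-\delta-O(d^2j^{-1}\log(2m/j))$.*

If every $|e_i|\le\sigma$, then an accurate trial gives RANSAC a consensus of at least $m-j$ points at threshold $K\sigma$. It gives PROGRESS, when minimizing the absolute residual of rank $m-j$, a value of at most $K\sigma$. In cases (a) and (b), $\sigma$ may be taken to be the optimal residual of rank $m$. Conversely, on the data of Lemma 3, a trial achieves either goal with probability at most $L/\binom nd$. For $m=wn$ and $m-j=w'n$, this tends to $(w-w')^d$ as $n$ grows.

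The guarantee can also be stated without knowing $w$. Let $m$ be the largest consensus of any fit at threshold $\sigma$. By (3), the best consensus at threshold $2^d\sigma$ after $t$ trials is less than $m-j$ with probability at most $\exp(-t((j+1)/n)^d)$. It is never less than $d$. Its expectation is therefore at least

$$m-\int_0^\infty e^{-t(x/n)^d}\,dx\ \ge\ m-n\,t^{-1/d}.$$

When accuracy is measured against a common bound $\sigma$, an intercept saves one power of $j/n$.

**Proposition 12.** *Let the data be in general position, with an intercept, $d\ge2$ and $|e_i|\le\sigma$. At least $\frac md\binom{d-1+j}{d-1}$ good samples have residuals of magnitude at most $2^d\sigma$ at all but $j$ good points. For every finite factor in place of $2^d$, there are such data for which at most $m\binom{d-1+j}{d-1}$ good samples do so.*

**Proof.** As in [16], shifting the intercept makes the reference fit pass through any chosen good point, with errors at most $2\sigma$. The fits through that point form a linear model with $d-1$ parameters, in general position. Theorem 1 gives $\binom{d-1+j}{d-1}$ suitable samples containing the point. Summing over the good points counts each sample at most $d$ times.

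For the second assertion, let the fitted values be $b+z^ip(i)$, where $b$ is the intercept and $p$ is a polynomial of degree at most $d-2$. Let $y_i=e_i=i/m$ and $\sigma=1$. Consider a sample $B=\{l_1<\dots<l_d\}$. The divided difference of $p$ on $B$ vanishes, so

$$\sum_{l\in B}\omega_l\,(e_l-b)\,z^{-l}=0,$$

with nonzero $\omega_l$ independent of $z$. For large $z$ this determines $b$, and hence $p$, and $b\to e_{l_1}$ as $z\to\infty$.

Interpolating $p$ on $l_2,\dots,l_d$ shows that the fitted value at each $i\notin B$ with $i>l_2$ grows like $z^{i-l_2}$. For large $z$, therefore, a suitable sample has $l_2,\dots,l_d$ among the last $d-1+j$ good points. □

Bad points may be added to this example as in Lemma 3. Taking $j=0$ and $m=\lfloor n/2\rfloor+1$, we find that, for fixed $d$, $\Theta(n^{d-1})$ elemental fits are sufficient, and in the worst case necessary, to approximate the optimal median residual within the factor $2^d$ with constant probability.

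## 7. Curves and surfaces

RANSAC is often used to fit implicit equations, with error measured by Euclidean distance. Let $\mathcal F$ be a $(d+1)$-dimensional vector space of continuous functions on $\mathbb R^N$, and call the zero set of a nonzero $f\in\mathcal F$ a *surface*. Examples are circles and lines ($d=3$), conics ($d=5$), quadrics in space ($d=9$), and the bilinear equations of the eight-point algorithm before the rank is constrained ($d=8$).

**Theorem 13.** *Let $p_1,\dots,p_m$ be independent random points, each confined to its own fixed ball of radius $\sigma$. Suppose that, for some $f^*\in\mathcal F$ and $\rho>0$,*

$$\rho\le\Pr[f^*(p_i)>0]\le1-\rho\qquad\text{for all } i.$$

*Suppose also that, almost surely, only one nonzero $f\in\mathcal F$, up to scale, vanishes on each sample. Let $M$ be the number of samples whose surface passes within distance $2\sigma$ of all but $j$ of the points. Then $\mathrm EM\ge\rho^dL$. For $j\ge1$, we have $M\ge\rho^dL/2$ with probability at least $1-8d^2/(\rho j)$.*

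**Proof.** Generate $p_i$ in two stages. First draw $p_i^+$ and $p_i^-$ from its conditional distributions given $f^*>0$ and $f^*\le0$. Then toss a suitably biased coin to select one of them. Condition on the first stage.

We read a word as in Lemma 2. We maintain a nonzero $f\in\mathcal F$, initially $f^*$, that vanishes at the taken points and satisfies

$$f(p_i^+)\ge0\ge f(p_i^-)\qquad(i\in R).$$

While fewer than $d$ points have been taken, the functions vanishing on them form a space of dimension at least 2. Rotate $f$ towards $-f$ in this space, by a fixed rule, until it first vanishes at some $p_k^+$ or $p_k^-$ with $k\in R$. The inequalities persist up to that moment. Offer this point and remove $k$ from $R$. On "take", keep the rotated function. On "skip", restore the old one.

The $L$ words again produce distinct index sets $B$. Call a word *realized* if the coins select the $d$ points that it takes. This has probability $P\ge\rho^d$, where $P$ depends on the word. The final $f$ of a realized word defines the surface of its sample. For each $i$ still in $R$, this $f$ vanishes somewhere on the segment from $p_i^-$ to $p_i^+$, and hence within $2\sigma$ of $p_i$.

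Let $Y$ be the average over all words of $\mathbf 1[\text{realized}]/P$. Then $\mathrm EY=1$ and $M\ge\rho^dLY$, which proves the first assertion.

For the second, regard a random word as a shuffled deck of $d+j$ cards, and fix a set $T$ of at most $d$ indices. The distribution of the process is unchanged if we deal from the bottom whenever the offered index is in $T$, and from the top otherwise. So $\Pr[T\subseteq B]\le(d/(d+j))^{|T|}$. For the index sets $B$ and $B'$ of two independent words,

$$\mathrm EY^2\le\mathrm E\,\rho^{-|B\cap B'|}=\mathrm E\sum_{T\subseteq B\cap B'}(\rho^{-1}-1)^{|T|}\le e^{d^2/(\rho j)} .$$

We may assume that $d^2\le\rho j$. Then $\operatorname{Var}Y\le2d^2/(\rho j)$, and Chebyshev's inequality bounds $\Pr[Y<1/2]$ as required. □

For noise that is uniform in small balls about regular points of a smooth surface, $\rho$ is close to $1/2$. No assumption is made about how the balls are spread along the surface.

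## 8. Summary

For linear regression in general position, the worst-case number of accurate samples is exactly $\binom{d+j}{d}$ when $j$ inliers may be given up and a factor of at least $2^d$ is allowed. The inlier fraction $w$ in the usual formula for the number of trials must accordingly be replaced by $w-w'$. With independent symmetric errors, the unmodified sampling method attains the factor 2 in every dimension, and the expected count is within a factor $d+1$ of the best possible. With arbitrary errors, it attains a factor of order $m/j$ at nearly the optimal exponential rate.

The lower bounds on the number of trials concern uniform sampling without local refinement of the fits. Models in which each observation supplies several equations, such as homographies, are not covered. We do not know whether the factor $d+1$ in Proposition 5 can be removed.
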